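# Plan Depth and the Cost of Belief Truncation in Deterministic Qualitative Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative Dec-POMDPs (QDec-POMDPs) describe teams that must reach a goal with certainty under partial observability. To plan for them, Brafman, Shani, and Zilberstein proposed truncating each agent's history to a policy-independent set of possible states. We determine the cost of this truncation for flat models with deterministic transitions and observations and no prescribed horizon. With $m\ge2$ agents, $n$ states and $k$ initial states, the worst-case depth of a shortest solution is $\Theta(mkn^k)$ for $13\le k\le n-3$. Under the truncation it is $2^{\Theta(mkn)}$, for $n\ge12$ and $2\le k\le n/4$. Nesting the truncated beliefs does not repair this. With two agents and two initial states, solvability is in NL, but solvability with beliefs of fixed order $d$ is $(d-1)$-EXPSPACE-complete, and solvability with beliefs of some finite order is undecidable. All our lower bounds for truncated beliefs hold on problems that have an unrestricted solution of depth three.

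## Introduction

Agents that cooperate without communicating must each decide what to remember. For a single agent pursuing a goal, the answer is well known: the set of currently possible states is enough. A member of a team may need more, because an old observation can indicate what its partners are about to do.

The QDec-POMDP model of Brafman, Shani, and Zilberstein (2013), henceforth BSZ, is a natural setting for this question. Like the Dec-POMDP (Bernstein et al. 2002), it is NEXP-complete for short horizons. BSZ seek a belief state that can be computed before the joint policy is known. They adopt the *set-of-possible-states approximation*, which keeps only the last states of the histories that an agent considers possible. They describe it as sound but incomplete, and use it to motivate a compilation of deterministic problems to classical planning. They also suggest that a better understanding of belief representations could lead to faster algorithms.

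In this paper we show how far this approach can be taken for flat deterministic models with no prescribed horizon. We first determine the worst-case depth of unrestricted solutions up to a constant factor. Two agents can need $\Omega(n^{n-3})$ steps to reach an absorbing goal, whereas one agent needs fewer than $2^n$. We then show that the approximation makes the problem provably harder. Its natural refinement, in which agents also keep beliefs about each other's beliefs, costs one more exponential for each level of nesting and is never complete. Table 1 summarizes the smallest case. Here $\exp_0(x)=x$, $\exp_{d+1}(x)=2^{\exp_d(x)}$, and $0$-EXPSPACE means PSPACE.

Table 1: Flat deterministic problems with two agents, two initial states and $n$ states.

| Actions depend on the time and on | Worst-case depth | Existence of a solution |
|---|---|---|
| the full local history | $O(n^2)$ | in NL |
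| the set of possible states | $2^{\Theta(n)}$ | PSPACE-complete |
| a belief of fixed order $d$ | $\exp_d(\Theta(n))$ | $(d-1)$-EXPSPACE-complete |
| a belief of some finite order | no computable bound | undecidable |

Deterministic single-agent models were studied by Littman (1996), and by Bonet (2009), who gave examples that need superpolynomial plans. You et al. (2026) develop solvers for the decentralized version. Nested sets of states and their updates are due to van der Meyden (1998). The closest work on policies is that of Gurov, Goranko, and Lundberg (2022), who synthesize team strategies from iterated knowledge and show that deeper nesting can win more games.

It is known that restricting memory can be a source of hardness (Littman 1994). It is also known that nested knowledge in a *specification* leads to towers of exponentials, and common knowledge to undecidability (van der Meyden and Shilov 1999; Bozzelli, Maubert, and Murano 2019). In our setting the specification is plain reachability, and beliefs are only ever compared for equality. The problem itself is easy, and all of the hardness comes from the approximation. To our knowledge, neither this hierarchy nor the tight depth bounds were known.

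We begin with the model and the belief states. We then analyze unrestricted solutions, followed by the set-of-possible-states approximation. Finally, we treat nested beliefs through a single reduction that yields both the hierarchy and undecidability.

## Model Definition

We use the flat model of BSZ, with deterministic dynamics and with the horizon left to the planner.

**Definition 1.** *A deterministic QDec-POMDP, or* problem*, consists of*

- *agents $1,\dots,m$, where agent $i$ has finite sets $A_i$ of actions and $\Omega_i$ of observations;*
- *a set $S$ of $n$ states, a set $b_0\subseteq S$ of $k$ initial states, and a set $G\subseteq S$ of goal states;*
- *a transition function $\delta:S\times\vec A\to S$, where $\vec A=\prod_iA_i$;*
- *observation functions $\omega_i:\vec A\times S\to\Omega_i$, applied to the joint action and the resulting state.*

The functions are given as tables. A *joint policy* of depth $T$ chooses each agent's first $T$ actions from that agent's own past actions and observations. It produces one *run* from each initial state, and we call the initial states *worlds*. It is a *solution* if every run is in $G$ at time $T$.

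Our constructions have an absorbing goal $\top$ and an absorbing dead end $\bot$. Unlisted transitions lead to $\bot$, and unlisted observations are blank.

A *history* $h$ is an initial state followed by any sequence of joint actions. Its last state is $\mathit{last}(h)$. We write $h\sim_ih'$ if agent $i$ has the same sequence of actions and observations in both.

**Definition 2.** *Let $\tau^0(h)=\mathit{last}(h)$. For $d\ge1$, the* order-$d$ belief *of agent $i$ and the* order-$d$ type *of $h$ are*

$$\beta_i^d(h)=\{\tau^{d-1}(h'):h'\sim_ih\},\qquad \tau^d(h)=\big(\mathit{last}(h),\beta_1^d(h),\dots,\beta_m^d(h)\big).$$

*A joint policy has* order $d$ *if, whenever an agent has the same order-$d$ belief at the same time in two runs, it takes the same action in both.*

The belief $\beta_i^1$ is exactly the set of possible states in Equation (3) of BSZ. It is policy independent, since $h'$ ranges over all actions of the other agents. As in their compilation, we compare only nodes on the same level of the policy tree, so agents may use a clock. By induction, $\beta_i^{d+1}$ determines $\beta_i^d$. Hence a policy of order $d$ also has order $d+1$.

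**Example 1.** A box lies in one of two cells. In the first step, agent 2 sees which. In the second, agent 1, who sees nothing, either leaves the box alone or silently shifts it to the other cell. In the third, agent 2 must push in the correct cell. The agents succeed if they agree that the box stays put. But after the second step, agent 2's set of possible states contains both cells in both worlds, so there is no solution of order 1. Our lower bounds for truncated beliefs all build on this example.

## Complexity of Unrestricted Planning

We start with an upper bound. It combines Littman's (1996) table of current states with a record of what each agent can distinguish, as in Berwanger, Kaiser, and Puchala (2011).

**Theorem 1.** *Every solvable problem has a solution of depth less than $mkn^k$. For fixed $m$ and $k$, solvability is in NL.*

*Proof.* A *configuration* $(x,P)$ consists of a map $x:b_0\to S$, giving the current state in each world, and a partition $P_i$ of $b_0$ for each agent, grouping the worlds it cannot distinguish. A *move* assigns an action to every class of every $P_i$. It updates $x$ by $\delta$ and splits the classes according to the observations. Solutions correspond to sequences of moves that start from the identity map and the one-class partitions, and end with $x(b_0)\subseteq G$.

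A shortest such sequence repeats no configuration. The partitions only become finer, so $P$ takes at most $m(k-1)+1\le mk$ values along it. This gives the bound. For fixed $m$ and $k$, configurations and moves fit in logarithmic space, and the sequence can be guessed. □

For one agent with an absorbing goal, backward induction over sets of states gives depth less than $2^n$. One might expect a similar saving for teams. We now show that Theorem 1 can be improved by at most a constant factor.

**Theorem 2.** *For all $m\ge2$ and $13\le k\le n-3$, there is a solvable problem, with an absorbing goal and $mn^{O(1)}$ actions per agent, all of whose solutions have depth $\Omega(mkn^k)$. The implied constants are absolute.*

*Proof.* The map $x$ will act as a counter with $\Omega(n^k)$ values. Each overflow lets one agent distinguish one more pair of worlds, and $\Omega(mk)$ overflows are needed. Let $S=W\cup\{\top,\bot\}$, where $W$ is linearly ordered, $|W|=n-2$ and $b_0\subsetneq W$.

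**Cells.** Let $g\ge6$ be the largest even number with $2g+1\le k$. We cover the worlds by *cells* $C_1,\dots,C_g$. Consecutive cells $C_j,C_{j+1}$ share one world $e_j$, called a *link*. Every other world is *private* to one cell. The cell $C_1$ has $k-2g+1\in\{2,\dots,5\}$ private worlds, $C_g$ has two, and each other cell has one. Agent 1 owns the odd cells and agent 2 the even cells.

**Secrets.** From the private worlds of $C_3,C_5,\dots,C_{g-1}$, form $\lfloor(g-2)/4\rfloor$ disjoint pairs. Number the members of each pair 0 and 1. A *secret* $(i,\pi)$ consists of an agent $i\ge2$ and a pair $\pi$. Number the secrets $1,\dots,M$, and note that $M=\Omega(mk)$.

For $0\le p\le M$, define partitions $P^p$ as follows. The classes of agent $i$ are the cells it owns, the pairs $\pi$ for which $(i,\pi)$ is a secret numbered above $p$, and singletons for all remaining worlds.

**Counter values.** A *filling* of a cell is an injection from the cell into $W$ that is increasing on its private worlds. A *layout* is a map $b_0\to W$ that restricts to a filling of every cell and takes at least one value outside $b_0$.

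Let $F(v)$ count the maps into a given $v$-element subset of $W$ that fill every cell. Choosing values cell by cell shows that $F(v)$ is a product of $k$ factors $v-a$, with $0\le a\le5$, divided by $2\,(k-2g+1)!\le240$. Thus $F(k)/F(n-2)\le(k/(k+1))^k\le1/2$. The number of layouts is therefore

$$N=F(n-2)-F(k)\ \ge\ (n-7)^k/480\ =\ \Omega(n^k),$$

where the last step uses $k\le n$ and $n\ge16$.

**Counter order.** Layouts are the source-to-sink paths of a layered graph whose $j$th layer of arcs carries the fillings of $C_j$. A node between layers $j$ and $j+1$ records the value on $e_j$ and whether a value outside $b_0$ has appeared. The sink requires that one has. Delete arcs that lie on no source-to-sink path. Order the arcs leaving each node so that the lexicographically first path is an injective layout. List the layouts lexicographically as $x_0,\dots,x_{N-1}$.

Say that a path $x'$ *follows* a path $x$ with *pivot* $J\in\{0,\dots,g\}$ if their $j$th arcs $\alpha$ and $\alpha'$, of $x$ and $x'$ respectively, satisfy these conditions:

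- if $j<J$, then $\alpha'=\alpha$;
- if $j=J$, then $\alpha'$ is the next arc after $\alpha$ out of the same node;
- if $j>J$, then $\alpha$ is the last arc out of its node and $\alpha'$ is the first arc out of its node.

The only path that follows $x_t$ is $x_{(t+1)\bmod N}$, and the pivot is 0 exactly when $t=N-1$.

**Actions.** Every agent has an action *look*, and *small actions* $(U,c)$ with $U\subseteq W$, $|U|\le2$ and $c\in\{0,1\}$. The owner of $C_j$ also has *cell actions* $(j,\alpha,\alpha',J,q)$. Here $\alpha,\alpha'$ are arcs of layer $j$ that meet the condition above for pivot $J$, and $0\le q\le M$.

**Transitions.** If all agents look, each $w\in b_0$ moves to $x_0(w)$. Now suppose that nobody looks and that the state $s$ belongs to the set $U$ of every small action played. There are two rules.

- *Link rule.* Two cell actions are played, with indices $j$ and $j+1$ and with equal $J$ and equal $q$. Their arcs $\alpha$ are consecutive, as are their arcs $\alpha'$, and $s=\alpha(e_j)$. The next state is $\alpha'(e_j)$.
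- *Private rule.* Exactly one cell action is played, and $s=\alpha(w)$ for a private world $w$ of its cell. If $q\ge1$, secret $q$ is $(i,\pi)$, and $w\in\pi$, then agent $i$'s bit $c$ must be the number of $w$. The next state is $\alpha'(w)$.

Under either rule, if $(J,q)=(0,M)$, the next state is $\top$ instead.

**Observations.** When looking leads to $x_0(w)$, each agent observes its class of $w$ in $P^0$. Suppose instead that exactly one cell action is played, with $J=0$ and $q<M$, and let secret $q+1$ be $(i,\pi)$. If the new state is $\alpha'(w)$ with $w\in\pi\cap C_j$, agent $i$ observes the number of $w$. These observations are well defined because $x_0$ and $\alpha'$ are injective.

We now analyze a solution. Its first joint action is the same in all worlds. Unless all agents look, at most six worlds avoid $\bot$. So the configuration after one step is $(x_0,P^0)$.

Consider any move from $(x_t,P^p)$ that avoids $\bot$. If some agent looks in some world, then all agents look there. The owner of a cell containing that world then looks throughout the cell, and looking spreads through the links to every world. This is fatal in a world whose current state is outside $b_0$. Hence nobody looks.

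The worlds of $C_j$ occupy at least three distinct states, so its owner cannot play a small action there. It plays a cell action with some index $\iota_j\equiv j\pmod2$. The link rule gives $|\iota_{j+1}-\iota_j|=1$. If $\iota_{j-1}=\iota_{j+1}$, the same rule forces $x_t(e_{j-1})=x_t(e_j)$, contrary to injectivity on $C_j$. Thus $\iota$ is strictly monotone, so it is the identity or the reversal of $1,\dots,g$. Since $g$ is even, parity excludes the reversal.

The arc $\alpha$ announced in $C_j$ therefore agrees with $x_t$ on the links of $C_j$. The private worlds of $C_j$ occupy other states, so they must use the private rule. Hence $\alpha$ and $x_t$ take the same set of values on these worlds. Both are increasing there, so they agree on all of $C_j$.

By the link rule, all cells announce the same $J$ and $q$, the arcs $\alpha$ form the path $x_t$, and the arcs $\alpha'$ form the path that follows it. Moreover $q\le p$. Otherwise, the agent of secret $q$ would play the same bit in both worlds of its pair.

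If $t<N-1$, the next configuration is thus $(x_{t+1},P^p)$. If $t=N-1$, it is $(x_0,P^p)$ when $q<p$, it is $(x_0,P^{p+1})$ when $q=p<M$, and it is the goal when $q=p=M$. Truthful announcements with $q=p$ are always possible. The shortest solution therefore has depth exactly $1+(M+1)N$. □

A solvable classical problem with $f$ propositions has a plan shorter than $2^f$. So any sound and complete compilation that spends at least one classical action per tree level needs $k\log_2n-O(1)$ propositions in the worst case. This matches the number obtained by tagging $\log_2n$ state propositions with each initial state, as BSZ do.

## The Set-of-Possible-States Approximation

We first give an upper bound for every order, using the update of van der Meyden (1998). Let $R_0=n$ and $R_d=n\,2^{mR_{d-1}}$, so that there are at most $R_d$ types of order $d$.

**Theorem 3.** *A problem with an order-$d$ solution has one of depth less than $R_d^{\,k}$. The existence of such a solution is decidable given $d$, and is in $(d-1)$-EXPSPACE for fixed $m$ and $d$.*

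*Proof.* We claim that $\tau^d(h\vec a)$ can be computed from $\tau^d(h)$ and $\vec a$. For $d=0$ we apply $\delta$. For $d\ge1$, the type gives $\mathit{last}(h)$, and hence the next state and each observation $o_i$. The belief $\beta_i^d(h\vec a)$ consists of the updates of all $\tau\in\beta_i^d(h)$ by all joint actions that agree with $\vec a$ for agent $i$ and give it $o_i$ from the state of $\tau$. This proves the claim by induction.

Now take as a configuration the $k$ types of the runs. A move assigns an action to each belief of each agent that occurs in the configuration. An agent can compute its belief from its own history, so sequences of moves correspond to order-$d$ policies. A shortest solution repeats no configuration, which gives the depth bound and decidability.

For fixed $m$ and $d$, a configuration takes $\exp_{d-1}(O(n))$ bits. It can be updated in space polynomial in this quantity and the input size. We guess the moves and apply Savitch's theorem. □

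For $d=1$ the bound is $2^{O(mkn)}$, far above that of Theorem 1. It is nevertheless attained. The reason is that a policy-independent belief records the effects of actions that no solution would use. We call these actions *bluffs*.

**Theorem 4.** *For all $m\ge2$, $n\ge12$ and $2\le k\le n/4$, there is a problem with a solution of depth 3 whose shortest order-1 solution exists and has depth $2^{\Omega(mkn)}$.*

*Proof.* Let $\ell=n-2k-5\ge n/12$. Besides $\top$ and $\bot$, the states are the initial states $s_0,\dots,s_{k-1}$, their copies $s'_0,\dots,s'_{k-1}$, and $z_1,\dots,z_\ell,\mathit{bad},r_0,r_1$.

Agent 1 observes nothing. The other agents are *listeners*, with actions 0 and 1. Their actions matter only in $r_c$, which leads to $\top$ if they all play $c$. Identify the triples $(i,j,t)$, where $2\le i\le m$, $1\le j<k$ and $1\le t\le\ell$, with the numbers $0,\dots,L-1$. Then $L=\Omega(mkn)$.

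**Ordinary actions.** Agent 1's action *start* takes $s_j$ to $s'_j$, and $\mathit{dec}_x$, for $0\le x<L$, keeps $s'_j$ fixed. When either leads to $s'_j$, the listeners observe $j$ and the action. The action $\mathit{test}_c$, for $c\in\{0,1\}$, takes $s'_0$ to $r_c$ and every other $s'_j$ to $r_{1-c}$. The listeners then observe only *test*.

**Bluffs.** A bluff $(s,o,s')$ for listener $i$ is an action of agent 1 that takes $s$ to $s'$ and, on arrival at $s'$, shows $o$ to listener $i$ alone. For each listener $i$ and each triple $y=(i,j,t)$ we include:

- $(s_0,(0,\mathit{start}),\mathit{bad})$ and $(s_j,(j,\mathit{start}),z_t)$;
- for $x>y$, both $(z_t,(j,\mathit{dec}_x),\mathit{bad})$ and $(s'_j,(j,\mathit{dec}_x),z_t)$;
- for $x<y$, $(z_t,(j,\mathit{dec}_x),z_t)$;
- $(z_t,\mathit{test},\mathit{bad})$, and $(\mathit{bad},o,\mathit{bad})$ for every nonblank $o$.

Agent 1 acts identically in all worlds, and these occupy distinct states until the test. Before then, a bluff would send some world to $\bot$. Every solution therefore consists of *start*, some decrements, a test, and an answer. Each listener must answer differently in world 0 than in all other worlds. A listener that remembers $j$ can do so, which gives depth 3.

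Before the test, the belief of listener $i$ in world $j\ge1$ consists of $s'_j$, the states $z_t$ with $(i,j,t)\in Z$, and possibly *bad*. The set $Z$ initially contains all $L$ triples, and $\mathit{dec}_x$ replaces it by $\{y\in Z:y>x\}\cup\{y:y<x\}$. If $Z$ contained some $y<x$, then *bad* enters the corresponding belief permanently. In world 0, *bad* is present from the first step.

After the test, every listener's belief in world 0 is $\{r_0,r_1,\mathit{bad}\}$. Its belief in world $j\ge1$ differs from this exactly when it previously contained neither *bad* nor any $z_t$. Thus an order-1 solution must empty $Z$ without ever playing $\mathit{dec}_x$ while $Z$ has an element below $x$.

Each permitted decrement lowers $\sum_{y\in Z}2^y$ by at most one, and the choice $x=\min Z$ lowers it by exactly one. The sum starts at $2^L-1$, so the shortest order-1 solution has depth $2^L+2$. □

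## Nested Belief States

We now fix two agents and two initial states, and let the order grow. We modify Example 1 so that agent 2 retains the box's position only if the bluffs available in the two worlds look different.

### From Labeled Graphs to Beliefs

We describe the bluffs by graphs on words. Representing such graphs by indistinguishability is a familiar device; see Berwanger and van den Bogaard (2018).

**Definition 3.** *A* graph automaton *is a deterministic finite automaton (DFA) over $\Sigma_1\times\Sigma_2$, together with a root alphabet $\Delta\subseteq\Sigma_2$ and two maps $\lambda_0,\lambda_1$ from its accepting states to a set $\Lambda$ of labels. For $T\ge1$ and $c\in\{0,1\}$, it defines a bipartite graph $H^c_T$ with sides $\Sigma_1^T$ and $\Sigma_2^T$. There is an edge $xy$ if reading $(x,y)$ ends in an accepting state $q$, and its label is $\lambda_c(q)$. The words in $\Delta^T$ are the* roots*. We require that $\Delta\ne\emptyset$ and that distinct roots lie in distinct components.*

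The *views* of a vertex are

$$V^0(v)=\emptyset,\qquad V^d(v)=\{(\text{label of }vv',\,V^{d-1}(v')):vv'\text{ is an edge}\}.$$

A *bisimulation* relates vertices on the same side. Whenever it relates $u$ and $v$, every edge at either is matched by an equally labeled edge at the other, and the far ends are related.

A root $w$ is *$d$-separating* if $V^d(w)$ differs between $H_T^0$ and $H_T^1$. It is *neutral* if some bisimulation between its components in the two graphs relates the two copies of $w$ to each other and to nothing else.

**Lemma 1.** *From a graph automaton with state set $Q$, one can build in polynomial time a problem with two agents, two initial states, $2|Q|+|\Lambda|+8$ states, $O(|\Sigma_1|+|\Sigma_2|)$ actions and $O(1)$ observations. The problem has a solution of depth 3, and:*

*(a) if $w$ is $d$-separating, it has an order-$d$ solution of depth $|w|+2$;*

*(b) every solution of finite order has depth at least $|w|+2$ for some root $w$ that is not neutral.*

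*Proof.* The problem is as follows.

**States.** For $c\in\{0,1\}$ there are an initial state $s_c$, *running* states $s'_c$ and $(c,q)$ for $q\in Q$, and a *final* state $r_c$. Each label is also a final state. We add $\top$ and $\bot$.

**Actions.** Agent 1 plays letters of $\Delta$, or bluffs $(c,\sigma)$ with $\sigma\in\Sigma_1$. Agent 2 plays letters of $\Sigma_2$. Both also have $\mathit{stop}_0$ and $\mathit{stop}_1$.

**Transitions.**

- For $\sigma\in\Delta$, the joint action $(\sigma,\sigma)$ takes $s_c$ and $s'_c$ to $s'_c$.
- The joint action $((c,\sigma),\sigma')$ takes $(c,q)$ to $(c,q')$, where $q'$ is the DFA's successor of $q$ on $(\sigma,\sigma')$. It treats $s_c$ like $(c,q_0)$, where $q_0$ is the DFA's initial state.
- The joint action $(\mathit{stop}_b,\mathit{stop}_0)$ takes $s'_c$ to $r_{c\oplus b}$.
- The joint action $(\mathit{stop}_0,\mathit{stop}_0)$ takes $(c,q)$ to $\lambda_c(q)$ if $q$ is accepting.
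- The state $r_c$ leads to $\top$ if agent 2 plays $\mathit{stop}_c$. Labels always lead to $\top$.

**Observations.** Both agents see whether the new state is running, final, or neither. In a running state, agent 2 also sees $c$.

While the two runs are in $s_0,s_1$ or in $s'_0,s'_1$, agent 1 cannot tell them apart, and a bluff sends at least one to $\bot$. So in every solution the agents spell the same root $w$ in both worlds and then play some $(\mathit{stop}_b,\mathit{stop}_0)$. Agent 2 must then act differently in the two worlds. It can always do so by remembering $c$, which gives depth 3 for $|w|=1$. No other action needs to depend on the world. An order-$d$ solution spelling $w$ therefore exists exactly when agent 2's two order-$d$ beliefs differ at time $|w|+1$.

Let $T=|w|$, and consider the histories of length $T+1$ that end in final states. This set is closed under $\sim_1$ and $\sim_2$. Regard each such history as an edge joining its $\sim_1$-class to its $\sim_2$-class, labeled by its last state.

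Agent 2's classes are pairs $(c,y)$ of a world and a word. Agent 1's classes are pairs $(c,x)$ if it bluffed, and pairs $[w',b]$ if it spelled the root $w'$ and played $\mathit{stop}_b$. Up to isolated vertices, the resulting graph $K$ is the disjoint union of $H_T^0$ and $H_T^1$, together with the vertices $[w',b]$. Each $[w',b]$ is joined to $(c,w')$, for $c=0,1$, by an edge labeled $r_{c\oplus b}$.

By Definition 2, the order-1 belief at a vertex of $K$ is the set of labels of its edges. For $d>1$, the order-$d$ belief lists each such label together with the order-$(d-1)$ beliefs at the two ends of its edge.

To prove (a), recursively discard from this belief the entries labeled $r_0$ or $r_1$, and retain only the far end of each remaining edge. The result is the view $V^d$ in $H_T^c$. Different views thus imply different beliefs.

To prove (b), suppose that $w$ is neutral. Take its bisimulation, add the inverse relation, and relate $[w,b]$ to $[w,1-b]$ for both $b$. This is a bisimulation on $K$. Indeed, the only new edges meeting the two components are the four at the copies of $w$. The edge between $(c,w)$ and $[w,b]$ is matched by the equally labeled edge between $(1-c,w)$ and $[w,1-b]$.

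By induction on $d$, related vertices have equal beliefs of every order. In particular, $(0,w)$ and $(1,w)$ do, so no solution of finite order spells $w$. □

An automaton that accepts nothing makes every root neutral. Hence no finite order is complete. Note also that every history in $K$ can be extended to reach the goal. Removing dead-end states from beliefs would therefore leave the lemma unchanged.

### Beliefs of a Fixed Order

We next encode alternating quantifiers as differences between views. Fix $d\ge1$ and nonempty alphabets $\Delta,\Theta$. A *$d$-formula of size $z$* is a condition on nonempty words $w$ over $\Delta$ of the form

$$\Phi(w)\ \equiv\ \forall u_1\,\exists u_2\,\forall u_3\cdots u_d:\ \mathcal B\text{ accepts }(w,u_1,\dots,u_d).$$

The *tracks* $u_j$ range over $\Theta^{|w|}$, and $\mathcal B$ is a DFA with $z$ states. Constants below may depend on $d$ and the alphabets.

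**Lemma 2.** *From a $d$-formula $\Phi$ of size $z$, one can build in polynomial time a graph automaton with $O(z)$ states and $O(1)$ letters and labels, in which a root $w$ is $d$-separating if $\Phi(w)$ holds and neutral otherwise.*

*Proof.* Add a letter $*$ to $\Theta$, and say that a track *passes* if it contains $*$. A vertex of level $j$, for $0\le j\le d$, is a tuple $(w,u_1,\dots,u_j)$, read as a word over $\Delta\times(\Theta\cup\{*\})^j$. Even levels belong to side 2 and odd levels to side 1. The parent of a vertex is obtained by deleting its last track. Edges join parents to children, and words that mix levels are isolated. The graph is a forest in which distinct roots lie in distinct trees.

Let $\nu_j$ be *true* for odd $j$ and *false* for even $j$. We give each vertex of these trees a value. If one of its tracks passes, its value is $\nu_j$, where $j$ is the last passing track. Otherwise, its value in $H_T^1$ is the truth value of the part of $\Phi$ that remains once its tracks are fixed, and its value in $H_T^0$ is *false*. In both graphs, for every vertex $v$ of level $j-1$,

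$$\{\text{values of the children of }v\}=\{\nu_j,\ \text{value of }v\}.\tag{1}$$

To see this, note that children whose new track passes have value $\nu_j$. If $v$ has a passing track, all other children inherit its value. If it has none, its value is the conjunction of the other children's values for odd $j$, and their disjunction for even $j$. Either case gives (1).

For $j<d$, label each edge between levels $j-1$ and $j$ by $j$. Label each edge to a leaf by $d$ and the value of the leaf. A DFA with $O(z)$ states computes both labelings. It checks the levels and the shared tracks, records the largest index of a passing track, and simulates $\mathcal B$.

For $j<d$, the value of a level-$j$ vertex is a function of its view $V^{d-j}$, and the function is the same in both graphs. This follows by downward induction on $j$. The labels identify the edges to children, the children's values are read from those labels or from their views, and (1) determines the parent's value. If $\Phi(w)$ holds, the two copies of $w$ have different values, so $w$ is $d$-separating.

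If $\Phi(w)$ fails, both copies have value *false*. Relate vertices of the two trees when they have the same level and the same sequence of values along their paths from $w$. Edges to parents are matched by definition, and edges to children are matched by (1). Thus $w$ is neutral. □

It remains to supply hard formulas. The next lemma uses the yardstick technique of Stockmeyer (1974). Haase and Piórkowski (2023) prove a closely related result corresponding to $d=2$. We include a proof because we need the exact number of alternations and a linear size bound.

**Lemma 3.** *For each $d\ge1$ and suitable fixed alphabets, satisfiability of $d$-formulas is $(d-1)$-EXPSPACE-hard. Moreover, for each $z\ge1$ there is a satisfiable $d$-formula of size $O(z)$ whose satisfying words all have length at least $\exp_d(z)$.*

*Proof.* We allow quantification over positions and bits, encoded as tracks in the usual way. Adjacent quantifiers of the same kind can be merged into one track. A fixed first-order condition on positions and letters is regular, so combining it with a DFA multiplies the number of states by a constant. We write $[\cdot]$ for the truth value of a statement.

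Let $N_0=z$ and $N_{j+1}=N_j2^{N_j}$. We construct formulas $D_j(p,p',b)$ that express $b=[p'=p+N_j]$. The formula $D_0$ is a DFA with $O(z)$ states.

Consider a track $u$ in which each position holds a bit and may be *marked*. A *block* extends from a marked position to just before the next one, or to the end of the track. We use three fixed conditions:

- *Start:* position $p$ is marked, and its block contains only zeros.
- *Space:* if $p\le e<e'$, position $e$ is marked, and no position strictly between $e$ and $e'$ is marked, then $e'$ is marked exactly when $b=1$.
- *Step:* if $p\le e$ and $b=1$, then the bits at $e$ and $e'$ differ exactly when all bits before $e$ in its block are ones.

Define

$$\mathit{Count}_j(u,p)\ \equiv\ \mathit{Start}\ \wedge\ \forall e,e',b\,\big(D_j(e,e',b)\rightarrow\mathit{Space}\wedge\mathit{Step}\big).$$

From $p$ onward, *Start* and *Space* force the marks to lie exactly at $p,p+N_j,p+2N_j,\dots$. Then *Start* and *Step* force the blocks to be the binary numerals $0,1,2,\dots$ modulo $2^{N_j}$, least significant bit first. The last block may be cut short. Such a track always exists, and is unique from $p$ onward. We may therefore put

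$$D_{j+1}(p,p',b)\ \equiv\ \exists u\,\big(\mathit{Count}_j(u,p)\wedge b=[\mathit{End}(u,p,p')]\big).$$

Here *End* says that $p'$ is the first marked position after $p$ that immediately follows a block of ones.

By induction, the prenex form of $\mathit{Count}_j$ has $j+1$ alternating groups of quantifiers, beginning with $\forall$. It contains $D_0$ only once, so its size is $O(z)$. Now require $\mathit{Count}_{d-1}(w,1)$, and require that some marked position immediately follow a block of ones. This is a $d$-formula whose shortest satisfying word has length $N_d+1\ge\exp_d(z)$.

For hardness, fix a deterministic one-tape machine for a $(d-1)$-EXPSPACE-complete language. Given an input, choose $z$ polynomial in its length so that all configurations fit in $N_{d-1}-1$ cells. Write the computation as $\#c_1\#c_2\cdots$, with blocks of length $N_{d-1}$ and with the halting configuration repeated. If position $e$ does not hold $\#$, the symbol at $e+N_{d-1}$ is a fixed function of those at $e-1,e,e+1$.

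In $\mathit{Count}_{d-1}(w,1)$, treat $\#$ as the mark and replace *Step* by this local rule. Replace *Start* by the requirement that $w$ begin with $\#$, the initial configuration padded with blanks, and another $\#$. Also require that an accepting state occur. The result is a $d$-formula of polynomial size. Its satisfying words are the prefixes of the computation that include the second $\#$ and an accepting state. Such a word exists exactly when the machine accepts. □

**Theorem 5.** *Fix $d\ge1$, and consider problems with two agents and two initial states. Deciding whether there is an order-$d$ solution is $(d-1)$-EXPSPACE-complete. Among $n$-state problems that have one, the worst-case depth of a shortest one is $\exp_d(\Theta(n))$. Both lower bounds hold for problems that have a solution of depth 3 and whose numbers of actions and observations depend only on $d$.*

*Proof.* The upper bounds follow from Theorem 3, since $R_d^2\le\exp_d(O(n))$. For the lower bounds, apply Lemmas 2 and 1 to a $d$-formula $\Phi$ of size $z$. The resulting problem has $O(z)$ states. It has an order-$d$ solution exactly when $\Phi$ is satisfiable. In that case the least depth of such a solution is two more than the length of a shortest satisfying word. Lemma 3 now gives both bounds, with unreachable states added to obtain every large $n$. □

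The space hierarchy theorem makes the comparison with Theorem 1 unconditional.

**Corollary 1.** *With two agents and two initial states, solvability is in NL, solvability under the set-of-possible-states approximation is not in NL, and solvability with any fixed order $d\ge2$ is not in PSPACE.*

### Beliefs of Unbounded Order

A planner might raise the order until it finds a solution. Our last result shows that it cannot know when to give up.

**Theorem 6.** *For problems with two agents, two initial states and a solution of depth 3, it is undecidable whether there is a solution of some finite order. When there is one, neither the least order nor the least depth of such a solution is bounded by a computable function of the problem's size.*

*Proof.* Take a deterministic Turing machine that starts on a blank one-way infinite tape and never moves off its left end. Write its configurations on $T$ cells as words of length $T$ with exactly one head symbol. Let $\mathit{succ}(x)$ be the next configuration, undefined if $x$ is halting or the head would leave these cells. Let the all-blank word be the only root, and define its successor to be the initial configuration.

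For each $x$ that is a configuration or the all-blank word, join its copy on side 1 to the copies of $x$ and, if defined, $\mathit{succ}(x)$ on side 2. In $H_T^1$, label the edge between the two copies of a halting configuration *halt*. Label all other edges of both graphs *plain*. These conditions can be checked by a DFA, so they define a graph automaton.

The property that iterating *succ* reaches a halting configuration is the same for $x$ and $\mathit{succ}(x)$. It is therefore constant on components. Hence the root's component in $H_T^1$ contains a *halt* edge exactly when the machine halts within $T$ cells.

If it does, the label *halt* appears in a sufficiently deep view of the root in $H_T^1$ and in no view in $H_T^0$. The root is then $d$-separating for some $d$. If it does not, the identity relation shows that the root is neutral. By Lemma 1, a solution of finite order exists exactly when the machine halts.

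A computable bound on the order would decide halting by Theorem 3. A computable bound on the depth would, by Lemma 1(b), bound the space used by a halting machine, and would also decide halting. □

## Conclusion

We determined the worst-case depth of solutions to flat deterministic QDec-POMDPs, both with full histories and with truncated, policy-independent beliefs. Over the parameter ranges of Theorems 2 and 4, the set-of-possible-states approximation raises this depth from $\Theta(mkn^k)$ to $2^{\Theta(mkn)}$. With two agents and two initial states, each level of nesting adds an exponential to both depth and complexity. Allowing every finite level turns a problem in NL into an undecidable one.

The lower bounds for truncation concern the approximation as BSZ define it, and its nested extensions. They do not measure the running time of the BSZ planner, whose propositions record which initial states an agent can distinguish and are closer to the configurations of Theorem 1. Our results support that choice of representation.

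Two questions remain. Our hard instances use long horizons, and we have not classified order-$d$ planning under the restriction $T\le|S|$. Also, the problems of Theorem 2 have a number of actions that grows with $n$, and it would be interesting to find equally tight bounds for a fixed number of actions.
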